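# Learning Noisy-OR Networks of Bounded Fan-In Based on Cross-Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient learnability of noisy-OR networks of bounded fan-in has been studied since Kearns and Mansour (1998). Existing polynomial-time algorithms restrict either the shape of the graph or the values of the parameters. We show that the number of children per latent variable is what matters. For every fan-in $k$ there is a constant $d$ such that networks whose latent variables each have $d$ informative children can be learned in total variation, by a noisy-OR hypothesis, in polynomial time. No anchors, quartets, separation or genericity are needed, and the network need not be identifiable. Conversely, for every $d$ there is a fan-in $k$ for which the same task is impossible unless $\mathsf{NP}=\mathsf{RP}$, even at constant accuracy and with hypotheses of any size. Both results rest on the principle that a cross-cumulant involves only the latent components shared by its arguments.

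## 1 Introduction

A noisy-OR network explains binary observations by independent hidden causes, as in the diagnostic system QMR-DT (Shwe et al., 1991). Its fan-in $k$ is the largest number of causes of one observation. For fixed $k$, a network with $n$ outputs has $O(n)$ parameters, so the difficulty of learning it is computational. We consider the following question, which to our knowledge has remained open: *given samples from such a network, can one find in polynomial time a noisy-OR network with nearly the same distribution?*

Several special cases are understood. Kearns et al. (1994) learn deterministic OR gates with uniform inputs. Kearns and Mansour (1998) allow noise, but require a common prior and finitely many weight values. Halpern and Sontag (2013) assume a known graph, and point to non-identifiability as the obstacle to learning the graph too. Jernite et al. (2013) require that each latent variable, once earlier ones are subtracted, have four children coupled by it alone. Arora et al. (2017) treat rare causes under spectral conditions met by random weights. Gu (2025) identifies the graph from pure children, and Gordon et al. (2023) prove local identifiability for exchangeable outputs. Algorithms for mixtures of product distributions (Feldman et al., 2008; Chen & Moitra, 2019) need no such conditions, but are polynomial only when the *total* number of latent variables is constant.

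Our starting point is an idea from linear causal discovery. Cai et al. (2023) solve special cases of overcomplete independent component analysis through cross-cumulants, which ignore unshared components. They then remove shared components with weighted combinations of surrogate variables. Both steps have Boolean counterparts. The logarithm of $\Pr(X_j=0\mid X_S=0)$ is a signed sum of cross-cumulants containing $j$, so it involves at most $k$ latent variables, however many act on $S$. The outputs in $S$ then serve as surrogates that tell these variables apart.

We use this to split the network into independent clusters of at most $k$ latent variables. The parameters inside a cluster may be unidentifiable, but the distribution it generates is determined. This gives a polynomial-time algorithm whenever every latent variable has enough children. When children are few, we show that third-order cross-cumulants can encode satisfiability. Thus the general question has a negative answer, and a lower bound on the number of children makes it positive.

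Section 2 studies a single output. Section 3 gives the learning algorithm, and Section 4 the hardness result. Section 5 discusses limitations, and Section 6 concludes. All proofs are in the Appendix.

## 2 Separating Latent Variables at a Single Output

A latent variable $a$ has a prior $p_a=1-q_a\in[0,1]$ and a failure vector $f_a\in[0,1]^n$. A noisy-OR network consists of a finite family $\mathcal N$ of latent variables and a leak vector $\lambda\in[0,1]^n$. The states $H_a\sim\mathrm{Bernoulli}(p_a)$ are independent. Given the states, the outputs $X_1,\dots,X_n\in\{0,1\}$ are independent, with
$$\Pr(X_j=0\mid H)=\lambda_j\prod_{a:H_a=1}f_{aj}.$$
The parents of $j$ are $\mathrm{pa}(j)=\{a:f_{aj}<1\}$.

Write $v^S=\prod_{l\in S}v_l$, and let $\mathbf 1$ be the all-ones vector. Products of vectors are coordinatewise. The negative moments determine the distribution, and they factorize (Heckerman, 1989):
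$$M(S):=\Pr(X_S=0)=\lambda^SM_{\mathcal N}(S),\qquad M_{\mathcal A}(S):=\prod_{a\in\mathcal A}(q_a+p_af_a^S).$$
For disjoint $S,T$ and a single latent variable,
$$M_a(S\cup T)-M_a(S)M_a(T)=p_aq_a(1-f_a^S)(1-f_a^T)\ge0.\tag{1}$$

**Definition 2.1 (Cross-cumulant).** For $T\neq\emptyset$, let $\mathrm{cum}(T)=\sum_{S\subseteq T}(-1)^{|S|}\log M(S)$.

Cross-cumulants are additive over latent variables, and $a$ contributes only if it is a parent of every member of $T$. For $j\notin S$, put $R^j_{\mathcal A}(S)=M_{\mathcal A}(S\cup j)/M_{\mathcal A}(S)$. Then
$$\Pr(X_j=0\mid X_S=0)=\exp\Big(-\sum_{T\subseteq S}(-1)^{|T|}\mathrm{cum}(T\cup j)\Big)=\lambda_jR^j_{\mathrm{pa}(j)}(S).\tag{2}$$
By (1), each factor satisfies
$$1-p_a(1-f_{aj})\le R^j_a(S)\le1.\tag{3}$$

Does (2) determine the parents of $j$? It need not, however many children they have.

**Example 1.** Take two latent variables with odds $p/q$ equal to $4$ and $2$, and with the same failure vector $v$ outside $j$. Their failure probabilities at $j$ may be $(\frac14,1)$ or $(\frac12,\frac12)$. In both cases, for $j\notin S$,
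$$15M(S)=(1+4v^S)(1+2v^S),\qquad 15M(S\cup j)=(1+v^S)(1+2v^S).$$
So two different graphs give the same distribution.

The next theorem confines such ambiguity to groups of nearly equal failure vectors. Throughout, we set
$$D=16^k,\qquad r=2^{k+1},\qquad L=r+k(k+1)D.$$

**Theorem 2.2.** *Let $W$ be a set of outputs and $j\notin W$. Let $\mathcal A,\mathcal B$ be families of at most $k$ latent variables with priors in $(0,1)$, and let $\lambda,\mu>0$. Suppose $\lambda R^j_{\mathcal A}(S)=\mu R^j_{\mathcal B}(S)$ for all $S\subseteq W$.*

*Let $\mathcal G\subseteq\mathcal A\sqcup\mathcal B$. Suppose each failure vector in $\mathcal G$ differs in at least $D$ coordinates of $W$ from $\mathbf 1$ and from each failure vector outside $\mathcal G$. Then $R^j_{\mathcal G\cap\mathcal A}(S)=R^j_{\mathcal G\cap\mathcal B}(S)$ for all $S\subseteq W$.*

For finite samples we need an approximate version. Fix a resolution $\rho\in(0,\frac12]$.

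**Definition 2.3 (Closeness).** Two vectors are *$h$-close* if they differ by more than $h\rho$ in at most $hD$ coordinates. Latent variables are $h$-close if their failure vectors are.

If $u,v$ are $h$-close and $v,w$ are $h'$-close, then $u,w$ are $(h+h')$-close.

**Theorem 2.4.** *For every $k$ there is $c$ such that the following holds for $0<\xi\le\rho$. Let $\mathcal A,\mathcal B$ be families of at most $k$ latent variables with priors in $[\rho,1-\rho]$, and let $\lambda,\mu\in[\rho,1]$. Suppose*
$$|\lambda R^j_{\mathcal A}(S)-\mu R^j_{\mathcal B}(S)|\le\xi^c\qquad(j\notin S,\ |S|\le L).$$
*If no member of $\mathcal G\subseteq\mathcal A\sqcup\mathcal B$ is $1$-close to $\mathbf 1$ or to a latent variable outside $\mathcal G$, then*
$$|R^j_{\mathcal G\cap\mathcal A}(S)-R^j_{\mathcal G\cap\mathcal B}(S)|\le\xi\qquad(j\notin S,\ |S|\le r).$$

## 3 Learning Noisy-OR Networks

### 3.1 Assumptions

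**Assumption 3.1 (Bounded fan-in).** Every output has at most $k$ parents.

**Assumption 3.2 ($d$ informative children).** For every latent variable $a$, at least $d$ outputs $l$ satisfy $\mathrm{Cov}(H_a,X_l)\ge\eta$.

Assumption 3.2 concerns each latent variable separately. In contrast to conditions on pure children or quartets, it lets the sets of children overlap, nest or coincide. The remaining weights may be arbitrarily small, and the number of latent variables is unknown and may be linear in $n$. Since
$$\mathrm{Cov}(H_a,X_l)=p_a(1-f_{al})\Pr(X_l=0,H_a=0),$$
an informative child $l$ of $a$ satisfies
$$\min\{p_a(1-f_{al}),\ q_a,\ \Pr(X_l=0)\}\ge\eta.\tag{4}$$

### 3.2 Fitting a Bounded Number of Latent Variables

We need two tools for small families. The first adapts the strategy of Feldman et al. (2008), who guess a few coordinates and solve for the rest, to ratios of moments.

**Lemma 3.3.** *For every $k$ there is $c$ with the following property. Let $\xi\le\rho$ be powers of two and $L'\in\{r,L\}$. Let $F$ have the form $\lambda R^j_{\mathcal A}$ or $M_{\mathcal A}$, with $|\mathcal A|\le k$, priors in $[\rho,1-\rho]$ and $\lambda\in[\rho,1]$. Suppose $F(S)$ is given within $\xi^c$ for all $|S|\le L'$. Then, in time $(n/\xi)^{O_k(1)}$, one can find parameters of the same form whose function is within $\xi$ of $F$ on these sets.*

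The second is a version of a lemma of Chen and Moitra (2019). We include a short proof.

**Lemma 3.4.** *Consider two networks with $\lambda=\mathbf 1$, each with at most $k$ latent variables. If their negative moments of order at most $r$ differ by at most $\delta\le1$, their total variation distance is at most $8^rn\delta^{2^{1-r}}$.*

### 3.3 From Single Outputs to the Whole Network

Algorithm 1 fits (2) separately at every output. By Example 1, the fitted parameters may be mutually inconsistent. We therefore cluster them, keep only the ratio function of each cluster, and fit that function again.

Let $\rho$ be the largest power of two not exceeding $\eta\varepsilon/(10k^2n)$, where $\varepsilon\in(0,1)$ is the target accuracy. The tolerances $\delta_1,\delta_2,\delta_3$ are powers of $\rho$ specified in Appendix A.6.

**Algorithm 1: Learning a noisy-OR network**

1. Set aside each output whose empirical $\Pr(X_j=0)$ is below $2\rho$, and give it $\hat\lambda_j=0$. The later steps use only the remaining outputs.
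2. For each $j$, apply Lemma 3.3 with accuracy $\delta_1$ to the empirical values of (2) for $|S|\le L$. Call the fitted family $\mathcal B_j$.
3. Discard $b\in\mathcal B_j$ if $f_b$ is $2k$-close to $\mathbf 1$ or $p_b(1-f_{bj})\le\delta_2$.
4. Link any two survivors, from the same or different outputs, that are $4k$-close. Call the connected components *clusters*.
5. For each cluster $\mathcal C$ and each $S=\{j_1<\dots<j_s\}$ with $s\le r$, compute
$$\hat M_{\mathcal C}(S)=\prod_{t=1}^sR^{j_t}_{\mathcal C\cap\mathcal B_{j_t}}(\{j_1,\dots,j_{t-1}\}).$$
6. Apply Lemma 3.3 with accuracy $\delta_3$ to $\hat M_{\mathcal C}$ on the outputs $J_{\mathcal C}=\{j:\mathcal C\cap\mathcal B_j\ne\emptyset\}$. Extend the fitted failure vectors by $1$ outside $J_{\mathcal C}$, giving a family $\mathcal H_{\mathcal C}$.
7. Return $\mathcal H=\bigsqcup_{\mathcal C}\mathcal H_{\mathcal C}$, with $\hat\lambda_j=\min\{1,\widehat{\Pr}(X_j=0)/M_{\mathcal H}(\{j\})\}$.

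The clusters correspond to a partition of the true network.

**Proposition 3.5.** *Suppose Assumptions 3.1 and 3.2 hold with $d>8k^216^k$, and Step 1 retains all informative children. Suppose the fits in Step 2 have error at most $\delta_2^c$, where $c$ is from Theorem 2.4 and $\delta_2\le\rho$. Then $\mathcal N$ has a partition into nonempty sets $\mathcal T(\mathcal C)$ of size at most $k$, one for each cluster, such that*
$$|R^j_{\mathcal C\cap\mathcal B_j}(S)-R^j_{\mathcal T(\mathcal C)}(S)|\le k(k+1)\delta_2\qquad(j\notin S,\ |S|\le r).$$

This leads to the first main result.

**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.2 hold with $d>8k^216^k$. With $(n/\eta\varepsilon)^{O_k(1)}\log(2/\beta)$ samples and time, Algorithm 1 returns a noisy-OR network of fan-in at most $k^2$. With probability at least $1-\beta$, its distribution is within $\varepsilon$ of the true one in total variation.*

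If the latent variables are also distinguishable, we recover the network itself.

**Corollary 3.7 (Structure and parameters).** *Suppose in addition that $\Pr(X_j=0)\ge\eta$ for all $j$, and that any two failure vectors differ by at least $\eta$ in at least $d$ coordinates. Within the same bounds, one can find the number of latent variables and estimate all parameters within $\varepsilon$, up to relabelling. The graph is recovered exactly if all nonzero weights $1-f_{aj}$ exceed $2\varepsilon$.*

### 3.4 Time Complexity Analysis

The algorithm estimates $O(n^{L+1})$ moments and calls Lemma 3.3 at most $n+kn$ times. Step 4 compares at most $(kn)^2$ pairs of vectors. Every tolerance is a power of $\rho$ whose exponent depends only on $k$. For fixed $k$, the total cost is therefore polynomial in $n$, $1/\eta$ and $1/\varepsilon$.

## 4 Hardness When Latent Variables Have Few Children

The second main result shows that Assumption 3.2 cannot be dropped, and that $d$ must grow with $k$.

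**Theorem 4.1.** *For every $d\ge3$ there are constants $k=2^{O(d)}$ and $\eta,\varepsilon>0$ with the following property. Suppose a randomized algorithm runs in time polynomial in $n$ and, given samples from any network satisfying Assumptions 3.1 and 3.2, returns with probability at least $2/3$ a noisy-OR network within total variation distance $\varepsilon$. Then $\mathsf{NP}=\mathsf{RP}$. The returned network may have any fan-in and any number of latent variables.*

The reduction compares cumulants of orders one, two and three. First-order cumulants give each output a budget, which its parents share. A sufficiently negative third-order cross-cumulant forces a single latent variable to spend about one unit of budget on each of three outputs. A vanishing second-order cross-cumulant forbids two outputs to share that variable. These constraints encode a Boolean formula. Additional latent variables make the distribution the same for all satisfying assignments, and it can be sampled without knowing one.

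## 5 Discussion

Theorem 3.6 establishes tractability, but the algorithm is not practical. Its exponent comes partly from the Łojasiewicz inequality, and we have not optimized it. On graphs with singly coupled quartets, the method of Jernite et al. (2013) needs fewer children and is much faster.

Two questions remain. First, our results place the number of children needed for tractability between $\Omega(\log k)$ and $2^{O(k)}$, and we do not determine its order. Second, Theorem 4.1 concerns noisy-OR hypotheses. It does not exclude learners that return another kind of sampler.

## 6 Conclusion

We transferred the use of cross-cumulants and surrogate variables from linear causal discovery to noisy-OR networks. Unless $\mathsf{NP}=\mathsf{RP}$, bounded fan-in alone does not allow such a network to be fitted in polynomial time. It does once every latent variable has a sufficiently large constant number of informative children, with no further condition on the graph or the parameters.

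## Appendix A: Proofs

We use the following published result.

**Theorem A.1 (Łojasiewicz inequality; Bochnak et al., 1998, Corollary 2.6.7).** *Let $E,G$ be real polynomials such that, on $[0,1]^m$, $E=0$ implies $G=0$. Then there are a positive integer $N$ and a constant $C$ with $|G|^N\le C|E|$ on $[0,1]^m$.*

### A.1 Proof of Theorem 2.2

*Step 1: surrogate weights.* Introduce a variable $y_a$ for each $a\in\mathcal A\sqcup\mathcal B$, and set
$$P(y)=\lambda\prod_{\mathcal A}(q_a+p_af_{aj}y_a)\prod_{\mathcal B}(q_a+p_ay_a)-\mu\prod_{\mathcal A}(q_a+p_ay_a)\prod_{\mathcal B}(q_a+p_af_{aj}y_a).$$
Write $P(y)=\sum_Ic_I\prod_{a\in I}y_a$ and $f_I=\prod_{a\in I}f_a$. There are at most $K=4^k$ subsets $I$. The hypothesis says that $\sum_Ic_If_I^S=0$ for all $S\subseteq W$.

Start with $V=W$. While two restrictions $f_I|_V$ are distinct but differ in fewer than $K-1$ coordinates, delete those coordinates from $V$. Each round reduces the number of distinct restrictions, so at the end $|W\setminus V|<K^2=D$.

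Let $v_1,\dots,v_m$ be the final distinct restrictions. Fix $S_0\subseteq W\setminus V$ and put $\gamma_i=\sum_{I:f_I|_V=v_i}c_If_I^{S_0}$. Then $\sum_i\gamma_iv_i^S=0$ for all $S\subseteq V$. Hence $\sum_i\gamma_i\omega(v_i)=0$ for every multi-affine polynomial $\omega$.

Choose distinct coordinates $l_2,\dots,l_m$ with $v_{i,l_i}\ne v_{1,l_i}$. The polynomial $\omega(z)=\prod_{i\ge2}(z_{l_i}-v_{i,l_i})$ vanishes at $v_2,\dots,v_m$ but not at $v_1$. So $\gamma_1=0$, and likewise every $\gamma_i=0$. (This is the usual rank argument for Hadamard extensions; see Gordon & Schulman, 2022.)

For $t\in[0,\infty)^V$, write $v^t=\prod_lv_l^{t_l}$, with $0^0=1$. Since all $\gamma_i$ vanish, $P$ vanishes at $y_a=f_a^{S_0}(f_a|_V)^t$ for every $t$. Equivalently,
$$\prod_uQ_u(u^t)=\frac\mu\lambda,\qquad Q_u(y)=\prod_{a:f_a|_V=u}\left(\frac{q_a+p_af_{aj}f_a^{S_0}y}{q_a+p_af_a^{S_0}y}\right)^{\pm1},\tag{5}$$
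where the sign is $+$ on $\mathcal A$ and $-$ on $\mathcal B$. Each $Q_u$ is rational, has $Q_u(0)=1$, and has all its finite zeros and poles on the negative real axis.

*Step 2: separating decay rates.* We locate complex singularities, as Fefferman (1994) does for sigmoid networks. Fix $Z\subseteq V$. Take $t=st^0$, where $s>0$ and $t^0$ is positive on $Z$ and zero elsewhere.

A vector $u$ with a zero in $Z$ contributes $Q_u(0)=1$ to (5). Any other has $u^t=e^{-\theta s}$ with $\theta\ge0$, and $\theta=0$ exactly when $u|_Z=\mathbf 1$. Choose $t^0$ so that distinct restrictions to $Z$ give distinct $\theta$. Let $Q^{(\theta)}$ be the product of the $Q_u$ with rate $\theta$. Then
$$Q^{(0)}(1)\prod_{\theta>0}Q^{(\theta)}(e^{-\theta s})=\mu/\lambda,$$
and this extends to an identity of meromorphic functions of $s$.

Suppose some $Q^{(\theta)}$ with $\theta>0$ is not identically $1$, and take the largest such $\theta$. It has a zero or pole $y_0<0$. Choose $s$ with $e^{-\theta s}=y_0$ and $\operatorname{Im}s=\pi/\theta$. For $0<\theta'<\theta$, the number $e^{-\theta's}$ is not real, so no other factor cancels this zero or pole. This contradicts the identity. Therefore
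$$Q^{(\theta)}\equiv1\ \ (\theta>0),\qquad\prod_{u:\,u|_Z=\mathbf 1}Q_u(1)=\mu/\lambda.\tag{6}$$
In particular, $Z=V$ gives $Q_{\mathbf 1}(1)=\mu/\lambda$.

*Step 3: induction on supports.* We claim that $Q_u\equiv1$ if $u\notin\{0,1\}^V$, and that $Q_u(1)=1$ if $u\in\{0,1\}^V\setminus\{\mathbf 1\}$. Use downward induction on the size of $Z=\{l:u_l>0\}$. Every $u'\ne u$ that agrees with $u$ on $Z$ has larger support. In the first case these $u'$ also lie outside $\{0,1\}^V$, so the first part of (6) gives the claim. In the second case, the second part of (6) reduces to $Q_u(1)Q_{\mathbf 1}(1)=\mu/\lambda$, which gives the claim.

Thus $Q_u(u^{S_1})=1$ for all $u\ne\mathbf 1$ and $S_1\subseteq V$. Since $|W\setminus V|<D$, the set $\mathcal G$ is a union of classes $\{a:f_a|_V=u\}$ with $u\neq\mathbf 1$. Multiplying over these classes proves the theorem at $S=S_0\cup S_1$. ∎

### A.2 Proof of Theorem 2.4

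Fix $S$ with $|S|\le r$. There are at most $k(k+1)$ pairs consisting of a member of $\mathcal G$ and either $\mathbf 1$ or a latent variable outside $\mathcal G$. For each pair, choose $D$ witness coordinates, other than $j$, on which the vectors differ by more than $\rho$. Let $W$ consist of $S$ and all witnesses, so $|W|\le L$.

Regard $\lambda$, $\mu$, the priors, and the failure probabilities on $W\cup j$ as variables in $[0,1]$. Let $\Pi$ be the product of $\lambda$, $\mu$, all $p_aq_a$, and all witness differences. Define
$$E=\sum_{T\subseteq W}\big(\lambda M_{\mathcal A}(T\cup j)M_{\mathcal B}(T)-\mu M_{\mathcal B}(T\cup j)M_{\mathcal A}(T)\big)^2,$$
$$G=\Pi\cdot\big(M_{\mathcal G\cap\mathcal A}(S\cup j)M_{\mathcal G\cap\mathcal B}(S)-M_{\mathcal G\cap\mathcal B}(S\cup j)M_{\mathcal G\cap\mathcal A}(S)\big).$$
If $E=0$, then either $\Pi=0$ or Theorem 2.2 applies. In both cases $G=0$. So Theorem A.1 gives $|G|^N\le CE$.

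At the given parameters, $E\le2^L\xi^{2c}$, $|\Pi|\ge\rho^{O_k(1)}$, and each denominator $M_{\mathcal G\cap\mathcal A}(S)$, $M_{\mathcal G\cap\mathcal B}(S)$ is at least $\rho^k$. The difference of ratios is therefore at most $\rho^{-O_k(1)}(C2^L\xi^{2c})^{1/N}$. As $\xi\le\rho\le\frac12$, this is at most $\xi$ for large $c$.

Up to renaming coordinates, only finitely many pairs $(E,G)$ arise for a given $k$. Hence one value of $c$ works for all of them. ∎

### A.3 Proof of Lemma 3.3

Pad $\mathcal A$ to size $k$ with failure vectors $\mathbf 1$. Let $z_l=(f_{al})_a\in[0,1]^k$ be the row of output $l$, and put $z_S=\prod_{l\in S}z_l$. Collect in $\vartheta$ the priors and, for the first form, $\lambda$ and the row of $j$. In both forms,
$$F(S)=P_\vartheta(z_S)/Q_\vartheta(z_S),$$
where $P_\vartheta,Q_\vartheta$ are multi-affine, $0\le P_\vartheta\le1$, and $\rho^k\le Q_\vartheta\le1$.

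Let $b(S)$ be the given values and $\delta=\xi^c$, with $c$ an integer. Round the true parameters to the grid of mesh $\delta$, obtaining $(\vartheta^*,z^*)$. Their function is within $\delta'=\rho^{-O_k(1)}\delta$ of $b$.

Let $\Phi(y)\in\mathbb R^{3^k}$ list the monomials of degree at most two in each variable. Then $\Phi(yy')=\Phi(y)\Phi(y')$. Choose disjoint sets of outputs $A_1,\dots,A_{L'}$ in turn. The set $A_t$ indexes a maximum-volume basis of the span of those $\Phi(z^*_l)$ not yet used, and is empty if none remain. Put $A=\bigcup_tA_t$. By Cramer's rule, for every $t$ and $l\notin A$, the vector $\Phi(z_l^*)$ is a combination of the basis $A_t$ with coefficients in $[-1,1]$. (These are the barycentric spanners of Awerbuch & Kleinberg, 2008.)

The algorithm enumerates the sets $A_t$, and grid values for $\vartheta$ and the rows in $A$. For each $l\notin A$, it searches the grid for a row $z_l$ such that:

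- (a) for every $t$, $\Phi(z_l)$ is a combination of $\{\Phi(z_i):i\in A_t\}$ with coefficients in $[-1,1]$;
- (b) the fitted value at $S\cup l$ is within $\delta'$ of $b(S\cup l)$ for all $S\subseteq A$ with $|S|<L'$.

Condition (a) is a linear program. Among all completed candidates, the algorithm returns one with the least maximum deviation from $b$. Since $|A|\le3^kL'$, the time is $(n/\xi)^{O_k(1)}$.

Consider the correct guess. The row $z_l^*$ satisfies (a) and (b), so the search succeeds, possibly with another row $z_l$. Fix $S$ with $|S|\le L'$, and replace $z_l^*$ by $z_l$ for one $l\in S\setminus A$ at a time. The replacement at $l$ changes the value by at most $\rho^{-2k}|\Delta(y)|$, where $y$ is the product of the other current rows in $S$ and
$$\Delta(y)=P_{\vartheta^*}(z_ly)Q_{\vartheta^*}(z_l^*y)-P_{\vartheta^*}(z_l^*y)Q_{\vartheta^*}(z_ly).$$
The function $\Delta$ is linear in $\Phi(y)$. By (b), $|\Delta(z_{S'})|\le2\delta'$ whenever $S'\subseteq A$ and $|S'|<L'$.

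Assign to each index in $S\setminus(A\cup l)$ its own block $A_t$ disjoint from $S$. This is possible because $|S|\le L'$. Expand the corresponding rows by (a). This writes $\Delta(y)$ as a combination of at most $3^{kL'}$ such values $\Delta(z_{S'})$, with coefficients in $[-1,1]$.

The correct guess thus deviates from $b$ by at most $\delta'+2L'3^{kL'}\rho^{-2k}\delta'$. The returned candidate does no worse. For large $c$, it is within $\xi$ of $F$. ∎

### A.4 Proof of Lemma 3.4

Let $\Delta=\sum_{i=1}^mc_iP_i$, where the $P_i$ are product distributions on at most $n$ bits and $\sum_i|c_i|\le2$. Suppose $|\Delta(X_S=0)|\le\delta$ for all $|S|<m$. We show by induction that $\|\Delta\|_1\le8^mn\gamma$, where $\gamma=\delta^{2^{1-m}}$. The lemma follows with $m=r$, because each network is a mixture of $2^k$ products. We may assume $\delta>0$, and the case $m=1$ is immediate.

Write $v_{il}=P_i(X_l=0)$. If $|v_{il}-v_{i'l}|\le\gamma$ for all $i,i',l$, then $\|P_i-P_1\|_1\le2n\gamma$. Hence $\|\Delta\|_1\le\delta+4n\gamma\le5n\gamma$.

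Otherwise, some $v=v_{il}$ and $v'=v_{i'l}$ satisfy $|v-v'|>\gamma$. Put $\omega=1[X_l=0]-v$ and $\omega'=1[X_l=0]-v'$. Then
$$1[X_l=0]=\frac{v'\omega-v\omega'}{v'-v},\qquad 1[X_l=1]=\frac{(1-v')\omega-(1-v)\omega'}{v'-v}.$$
Let $\Delta_\omega$ be obtained by summing $\omega\Delta$ over $X_l$, and similarly $\Delta_{\omega'}$. The identities give $\|\Delta\|_1\le(\|\Delta_\omega\|_1+\|\Delta_{\omega'}\|_1)/\gamma$.

Each weight removes one component, so $\Delta_\omega/2$ and $\Delta_{\omega'}/2$ satisfy the hypotheses with $m-1$. Thus $\|\Delta\|_1\le4\cdot8^{m-1}n\gamma^2/\gamma\le8^mn\gamma$. ∎

### A.5 Proof of Proposition 3.5

By (4), each true failure vector has more than $8k^2D$ entries at most $1-\eta$. Since $\eta>8k^2\rho$, no true latent variable is $4k$-close to $\mathbf 1$.

*Local components.* Form a graph $\Gamma_j$ on $\mathrm{pa}(j)\sqcup\mathcal B_j\sqcup\{\mathbf 1\}$ by joining $1$-close vertices. Here $\mathcal B_j$ includes the discarded variables. Any two vertices in a component are $2k$-close. Theorem 2.4 applies, with $\xi=\delta_2$, to every component not containing $\mathbf 1$. There are three kinds of component.

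1. The component of $\mathbf 1$ contains no true variable. Step 3 discards all its fitted variables.
2. Any other component $\mathcal G$ without a true variable has $R^j_{\mathcal G}(\emptyset)\ge1-\delta_2$. Step 3 again discards all its members.
3. In a component containing a true variable, no member is $2k$-close to $\mathbf 1$. By (3), each discarded member therefore has $R_b^j\ge1-\delta_2$.

For a component $\mathcal G$ of the third kind, let $\mathcal G'$ be its set of survivors. It follows that
$$|R^j_{\mathcal G'}(S)-R^j_{\mathcal G\cap\mathrm{pa}(j)}(S)|\le(k+1)\delta_2\qquad(|S|\le r).\tag{7}$$

*The partition.* Let $\mathcal T(\mathcal C)$ be the set of true variables that are $2k$-close to a member of $\mathcal C$. Every survivor is $2k$-close to a true variable, so these sets are nonempty. They are disjoint, because two survivors that are $2k$-close to the same true variable are linked.

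They also cover $\mathcal N$. Indeed, if $j$ is an informative child of $a$, then $R^j_a(\emptyset)\le1-\eta<1-(k+1)\delta_2$. By (7), the component of $a$ in $\Gamma_j$ has a survivor.

*The size bound.* The set $\mathcal T(\mathcal C)$ is connected under $8k$-closeness. If it had more than $k$ elements, it would contain a tree on $k+1$ vertices whose edges join $8k$-close variables. Outside at most $8k^2D$ coordinates, any two of these vectors differ by at most $8k^2\rho<\eta$. Some informative child of one vertex lies outside the exceptional coordinates. That output has all $k+1$ vertices as parents, contradicting Assumption 3.1.

*The estimate.* Factor $R^j_{\mathcal C\cap\mathcal B_j}$ and $R^j_{\mathcal T(\mathcal C)}$ over the at most $k$ components of the third kind. True variables outside $\mathrm{pa}(j)$ contribute $1$.

If a component has survivors, they lie in one cluster $\mathcal C'$, and all its true variables lie in $\mathcal T(\mathcal C')$. Its two factors are then those in (7) if $\mathcal C'=\mathcal C$, and are both $1$ otherwise. If it has no survivors, (7) shows that every subproduct of its true ratios lies in $[1-(k+1)\delta_2,1]$.

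In each case the two factors lie in $[0,1]$ and differ by at most $(k+1)\delta_2$. Summing these errors proves the estimate. ∎

### A.6 Proof of Theorem 3.6

Let $c$ be an integer that works in Theorem 2.4 and Lemma 3.3. Write $\delta_2'=k(k+1)\delta_2$. Choose powers of $\rho$, in the order $\delta_3,\delta_2,\delta_1,\delta_0$, such that
$$8^rn\delta_3^{2^{1-r}}\le\frac{\rho^3}2,\qquad n\delta_2'\le\frac{\rho^3}2,\qquad r\delta_2'\le\delta_3^c,\qquad\delta_1=\delta_2^c,\qquad\delta_0=\delta_1^c.$$
Since $n\le1/\rho$, the exponents can be taken to depend only on $k$.

By Hoeffding's inequality, the stated sample size estimates every $M(S)$ with $|S|\le L+1$ within $\delta_0\rho^L/4$, with probability at least $1-\beta$. Assume this event.

An output set aside in Step 1 has $\Pr(X_j=0)<3\rho$, so it is not an informative child. Replacing all such outputs by $1$ costs at most $3\rho n\le\varepsilon/2$ in total variation. Every retained output has $\lambda_j\ge\Pr(X_j=0)\ge\rho$, and (1) gives $M(S)\ge\rho^{|S|}$. The empirical ratios therefore have error at most $\delta_0$. By Lemma 3.3, the fits in Step 2 have error at most $\delta_1$, so Proposition 3.5 applies.

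The product in Step 5, taken with the true ratios, telescopes to $M_{\mathcal T(\mathcal C)}(S)$. Hence
$$|\hat M_{\mathcal C}(S)-M_{\mathcal T(\mathcal C)}(S)|\le r\delta_2'\qquad(|S|\le r).\tag{8}$$
By Lemmas 3.3 and 3.4, the leak-free networks $\mathcal H_{\mathcal C}$ and $\mathcal T(\mathcal C)$ are within $\rho^3/2$ in total variation on $J_{\mathcal C}$. For $j\notin J_{\mathcal C}$, Proposition 3.5 with $S=\emptyset$ shows that $\mathcal T(\mathcal C)$ activates $j$ with probability at most $\delta_2'$. So the two networks are within $\rho^3$ on all retained outputs.

The output of a network is the coordinatewise OR of the independent outputs of its parts and its leaks. There are at most $kn$ clusters, so the leak-free networks $\mathcal H$ and $\mathcal N$ are within $kn\rho^3$. In particular $M_{\mathcal H}(\{j\})\ge\rho/2$, and
$$|\hat\lambda_j-\lambda_j|\le2(\delta_0+kn\rho^3)/\rho\le4kn\rho^2.$$
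The total error on the retained outputs is at most $kn\rho^3+4kn^2\rho^2\le\varepsilon/2$.

Finally, each output lies in at most $k$ sets $J_{\mathcal C}$, so the fan-in is at most $k^2$. The running time is given in Section 3.4. ∎

### A.7 Proof of Corollary 3.7

No output is set aside, and no two true variables are $8k$-close. By the connectivity shown in A.5, each $\mathcal T(\mathcal C)$ is a single variable $a$. For distinct outputs $l,m$, put
$$A_l=1-M_a(\{l\})=p_a(1-f_{al}),$$
$$A_{lm}=1-M_a(\{l\})-M_a(\{m\})+M_a(\{l,m\})=p_a(1-f_{al})(1-f_{am}).$$
Then $p_a=A_lA_m/A_{lm}$, and $f_{aj}=1-A_j/p_a$ for every $j$.

Estimate these quantities by (8), taking $l,m$ with the two largest estimates of $A_l$. By (4), $A_l,A_m\ge\eta/2$, and so $A_{lm}\ge\eta^2/4$. The formulas amplify errors by at most a fixed power of $1/\eta$. Decreasing $\delta_2$ by a fixed power of $\rho$, if necessary, gives accuracy $\varepsilon$. The leaks were estimated in A.6. Thresholding the estimated weights at $\varepsilon$ gives the graph. ∎

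### A.8 Proof of Theorem 4.1

Constants in $O(\cdot)$ depend only on $d$.

**Masses.** If all $M(S)>0$, Möbius inversion gives unique real numbers $\nu(T)$, for $T\ne\emptyset$, with
$$-\log M(S)=\sum_{T\cap S\ne\emptyset}\nu(T).$$
We call them *masses*. They determine the distribution, add under the OR of independent vectors, and satisfy $\mathrm{cum}(T)=\sum_{T'\supseteq T}\nu(T')$. We need three computations for a single latent variable.

(i) Failure probability $0$ on $T$ and $1$ elsewhere, with prior $1-e^{-x}$, gives mass $x$ on $T$ only. A nonnegative mass on a singleton can also be supplied by a leak.

(ii) Let $f_l=e^{-\theta_l}$, let $\pi(t)=pe^{-t}/(q+pe^{-t})$, and let $\kappa_s(\pi)$ be the $s$-th cumulant of $\mathrm{Bernoulli}(\pi)$. The $s$-th derivative of $\log(q+pe^{-t})$ is $(-1)^s\kappa_s(\pi(t))$. Hence
$$\mathrm{cum}_a(T)=\int_{\prod_{l\in T}[0,\theta_l]}\kappa_{|T|}\Big(\pi\Big(\sum_{l\in T}t_l\Big)\Big)\,dt.\tag{9}$$
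The same formula gives $\nu_a(T)$ when the argument of $\pi$ is shifted by $\sum_{l\notin T}\theta_l$. Here $\kappa_2=\pi(1-\pi)$ and, by the AM–GM inequality,
$$-\kappa_3=\pi(1-\pi)(2\pi-1)\le\pi^3/4,\tag{10}$$
with equality at $\pi=2/3$.

(iii) Let the failure probability be $0$ on $A\ne\emptyset$, $\frac12$ on a disjoint set $U$ with $|U|\le d$, and $1$ elsewhere. With $\alpha=p/q$,
$$\sum_{T\subseteq E}\nu(T)=1[A\subseteq E]\log\big(1+\alpha2^{-|U\setminus E|}\big).$$
So the masses lie on sets between $A$ and $A\cup U$, and $\nu(A)=\log(1+\alpha2^{-|U|})$ can be any positive number. By inversion and Bernoulli's inequality, $|\nu(T)|\le2^d\log(1+\alpha)\le4^d\nu(A)$.

**The instance.** We reduce from 3SAT with at most four occurrences per variable, which is NP-complete (Tovey, 1984).

A *group* is either a clause, viewed as a set of literals, or a pair $\{y,\neg y\}$ for a variable $y$. An *item* is a literal or a group. Each item $I$ has $d$ outputs $I^1,\dots,I^d$, each with budget $b_j=1$. Each group $g$ also has a hub output $z_g$ with budget $|g|$. These are the *core* outputs.

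Each literal $\ell$ has two *blocks*. Both contain the outputs of $\ell$ and the hubs of all groups containing $\ell$. The first also contains the item outputs of the clauses containing $\ell$. The second instead contains the item outputs of the pair $\{\ell,\neg\ell\}$. A block has $O(d)$ elements, and each output lies in at most six blocks.

Let $\mathcal S$ be the family of subsets of blocks of size at least two. For each $T\in\mathcal S$, add a set $U_T$ of $d$ new outputs. The following members of $\mathcal S$ are *required*:

- $\{I^1,I^2,I^3\}$ for every item $I$;
- $\{I^1,I^2,z_g\}$ whenever $I=g$ or $I$ is a literal in $g$.

We fix a large integer $C_0\ge3$ and then a small rational $u>0$, both depending only on $d$. Let $\Lambda=3\cdot8^d$. Put $N_T=C_0u^4$ for required $T$, and $N_T=C_0u^{|T|}$ for other $T\in\mathcal S$. Define
$$\begin{aligned}\nu(\{j\})&=b_ju+C_0u^2&&(j\text{ core}),\\ \nu(T)&=N_T-\tfrac14u^3\,1[T\text{ required}]&&(T\in\mathcal S),\\ \nu(T\cup U)&=\Lambda^{|U|}N_T&&(T\in\mathcal S,\ \emptyset\ne U\subseteq U_T).\end{aligned}$$
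All other masses are zero.

**Sampling.** We show that $\nu$ defines a distribution $\mathcal D$ that can be sampled efficiently, whether or not the formula is satisfiable. For a required triple $T$ of item $I$, put $\sigma=u/6$ and $\tau=3u^2$. Activate $\emptyset$, $\{I^1\}$, $T\setminus\{I^1\}$ or $T$, with probabilities proportional to
$$1,\qquad e^\sigma-1,\qquad e^\tau-1,\qquad e^{\sigma+\tau-u^3/4}-e^\sigma-e^\tau+1.$$
For small $u$, the last number is at least $\sigma\tau-u^3/2=0$. This random set has masses $\sigma$, $\tau$ and $-u^3/4$ on the three nonempty sets.

Each $I^1$ is used in at most six triples, and each pair $T\setminus\{I^1\}$ is used once. Subtracting all these masses from $\nu$ therefore leaves nonnegative masses, which (i) realizes. The OR of these independent pieces has masses $\nu$. It can be sampled in polynomial time with exponentially small error.

**Completeness.** Given a satisfying assignment, assign each clause to one of its true literals, and each pair $\{y,\neg y\}$ to its false literal. For each literal $\ell$, create a latent variable with prior $2/3$ and failure probability $e^{-3u/2}$ on:

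- the outputs of $\ell$;
- the hubs of all groups containing $\ell$;
- the item outputs of the groups assigned to $\ell$.

Its children lie in one block. Each core output $j$ has exactly $b_j$ such parents, and each required triple lies in exactly one set of children. By (ii), such a variable has mass $u+O(u^2)$ on each child, $-u^3/4+O(u^4)$ on each triple of children, and $O(u^{|T|})$ on each set $T$ of children. These constants do not involve $C_0$.

Subtract these masses from $\nu$. For large $C_0$, the remainder on each singleton is nonnegative, and we supply it by a leak. The remainder on each $T\in\mathcal S$ lies in $[\frac12N_T,\frac32N_T]$.

For each $T$, process the sets $U\subseteq U_T$ in order of size, starting with $\emptyset$. Supply the current remainder on $T\cup U$ by a variable of type (iii), with failure probability $0$ on $T\cup U$ and $\frac12$ on $U_T\setminus U$. By induction, this remainder lies in $[\frac12,\frac32]\cdot\Lambda^{|U|}N_T$, because for $U\neq\emptyset$ the earlier variables change it by at most
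$$2^d\cdot4^d\cdot\tfrac32\Lambda^{|U|-1}N_T=\tfrac12\Lambda^{|U|}N_T.$$

The resulting network generates $\mathcal D$. It has fan-in $2^{O(d)}$, and each latent variable has at least $d$ children. Its priors are bounded away from $0$ and $1$, and its nonzero weights and the $\lambda_j$ are bounded away from $0$, all in terms of $d$. So Assumptions 3.1 and 3.2 hold with constants $k$ and $\eta$.

**Soundness.** On the core outputs, $\mathcal D$ satisfies
$$\begin{aligned}\mathrm{cum}(\{j\})&=b_ju+O(u^2),\\ \mathrm{cum}(T)&=-u^3/4+O(u^4)&&(T\text{ required}),\\ \mathrm{cum}(\{j,l\})&=0&&(\{j,l\}\notin\mathcal S).\end{aligned}$$
Suppose some noisy-OR network matches all core cumulants of order at most three within $u^4$. We show that the formula is satisfiable.

Call its latent variables with $p_a>\frac12$ *heavy*. For these, put $x_{aj}=p_a\theta_{aj}/u$, where $\theta_{aj}=-\log f_{aj}$. All contributions to first-order cumulants are nonnegative, and $\mathrm{cum}_a(\{j\})\ge p_a(1-f_{aj})$. So heavy variables have $1-f_{aj}=O(u)$ on core outputs, and
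$$\sum_{a\text{ heavy}}x_{aj}\le b_j+O(u).\tag{11}$$

By (9), and by continuity when a failure probability is zero, the other variables have nonnegative third-order cumulants. Since $\pi(t)\le p_a$, (9) and (10) give $-\mathrm{cum}_a(T)\le\frac14u^3\prod_{j\in T}x_{aj}$ for heavy $a$ and core triples $T$. Thus
$$\sum_{a\text{ heavy}}\ \prod_{j\in T}x_{aj}\ge1-O(u)\qquad(T\text{ required}).\tag{12}$$

Apply (11) and (12) to $T=\{I^1,I^2,I^3\}$. Some heavy variable $a=a(I)$ has $x_{aI^1}x_{aI^2}\ge1-O(u)$, so both factors are $1+O(u)$. The other heavy variables have total weight $O(u)$ at $I^1$. They therefore contribute $O(u)$ to (12) for each required triple containing $I^1$. It follows that
$$x_{a(I),z_g}\ge1-O(u)\qquad(I=g\text{ or }I\in g).\tag{13}$$

It also follows that $-\mathrm{cum}_{a(I)}(T)\ge u^3/5$ for small $u$. In (9) the three sides of the box are at most $3u$, and $-\kappa_3\le\kappa_2$. So $\kappa_2(\pi(t))\ge1/135$ for some $t=O(u)$. Since $|\pi'|\le\frac14$, we have $\kappa_2(\pi(t))\ge1/135-O(u)$ for all $t\in[0,9u]$.

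If $a(I)=a(J)$ for distinct items, (9) now gives $\mathrm{cum}_{a(I)}(\{I^1,J^1\})\ge u^2/200>u^4$. All contributions to second-order cumulants are nonnegative by (1), so $\{I^1,J^1\}\in\mathcal S$. Thus items that share their latent variable lie in a common block. In particular, two literals never share one, and neither do a clause and a pair $\{y,\neg y\}$.

For a group $g$, the $|g|$ variables $a(\ell)$ with $\ell\in g$ are therefore distinct. By (11) and (13), they exhaust the budget of $z_g$ up to $O(u)$. Applying (13) to $I=g$ forces $a(g)=a(\ell)$ for some $\ell\in g$.

For each pair $\{y,\neg y\}$, declare the literal selected in this way false. Each clause selects a literal that no pair selects, and that literal is true. So the formula is satisfiable.

**The reduction.** Put $\varepsilon=u^4/100$. For small $u$, the core negative moments of $\mathcal D$ of order at most three are at least $\frac12$. Any distribution within $\varepsilon$ of $\mathcal D$ therefore matches the corresponding cumulants within $u^4/3$.

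Run the learner on samples from $\mathcal D$, stopping it at its time bound. Compute these cumulants for the returned network from its parameters. Accept if all agree with those of $\mathcal D$ within $u^4/2$, using numerical precision $u^4/10$.

By completeness, a satisfiable formula is accepted with probability at least $2/3-o(1)$. By soundness, an unsatisfiable formula is never accepted. Hence $\mathsf{NP}=\mathsf{RP}$. ∎
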